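# Hyperspectral Super-Resolution in Noise: Four Multispectral Bands Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

*Abstract*—Under the coupled canonical polyadic decomposition (CPD) model, a noiseless hyperspectral image (HSI) and a noiseless multispectral image (MSI) can determine the super-resolution image (SRI) even when the MSI has only two bands. We determine when this guarantee survives noise, for a rank proportional to the image width and a fixed signal-to-noise ratio (SNR). With four or more MSI bands, a polynomial-time algorithm recovers the SRI with normalized mean squared error of order 1/SNR, which is optimal. It needs well-conditioned, but not orthogonal, spatial factors and well-spread spectral factors. The bound does not deteriorate with the image size or the super-resolution factor. With three or fewer bands, no estimator has such a guarantee. On a family of identifiable scenes with orthonormal spatial factors, the limiting error stays above an explicit constant at every finite SNR. This happens for known spatial degradation as the super-resolution factor grows, and for unknown degradation at a fixed factor. The algorithm adds imaginary noise to the data and then runs a discrete matrix Yang–Mills flow.

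## I. Introduction

Hyperspectral super-resolution (HSR) fuses an HSI, which has many bands and few pixels, with an MSI, which has few bands and many pixels [1]. Kanatsoulis, Fu, Sidiropoulos, and Ma [2] modeled the SRI by a CPD and proved that it is identifiable, even if the spatial degradation is unknown. Their argument reads the spatial factors from the CPD of the MSI and the spectral factor from the HSI. They motivated identifiability as a guide to stable performance. Their noisy experiments use four or six MSI bands and ranks comparable to the image width, but their theorems concern noiseless data.

Exact recovery has since been established for Tucker models [3], block-term models [4], [5], and unregistered images [6], and in polynomial time for a sparse matrix model [7]. Cramér–Rao bounds for the coupled CPD are derived in [8]. To our knowledge, no earlier result shows that any estimator attains small error in the model of [2] when the rank grows with the image width at a fixed SNR.

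The literature on a single tensor does not settle this either. Guarantees for tensor power iteration [9] rely on orthogonality, which is impossible for many vectors in a spectral mode of small dimension. Perturbation bounds for pencil methods [10] and randomized joint diagonalization [11] lose polynomial factors in the rank. First-order analysis [12] and condition number estimates [13] show that additional slabs help, but they describe infinitesimal noise.

**Contributions:** We show that stability is governed by a critical number of MSI bands.

1. With at least four bands, a non-orthogonal CPD of rank up to the image width can be computed in polynomial time under Gaussian noise of constant spectral norm (Theorem 1).
2. This gives error bounds for HSR with known and with unknown spatial degradation (Theorems 2 and 3).
3. A lower bound for all estimators shows that the resulting order 1/SNR is optimal, and that three bands do not suffice (Theorem 4 and Corollary 1).

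Several ingredients come from elsewhere. Replacing nearly commuting matrices by commuting ones before diagonalizing them was proposed in [14]. Our change of basis is a discrete form of DeTurck's gauge trick [15], and the Yang–Mills flow from random data is studied in [16]. Removing bias by adding imaginary noise goes back to Stefanski [17]. The lower bound is a van Trees inequality [18] in the spirit of the Mermin–Wagner theorem [19]. A related contrast between dimensions two and three occurs in group synchronization [20].

## II. Problem Statement and Background

### A. The Coupled CPD Model with Noise

The SRI is $\underline Y_S=[\![A,B,C]\!]=\sum_{f=1}^F a_f\circ b_f\circ c_f\in\mathbb R^{n\times n\times K_H}$. We observe an $n\times n\times K_M$ MSI and an $m\times m\times K_H$ HSI:

$$\underline Y_M=[\![A,B,P_MC]\!]+\underline N_M,\qquad Y_H^{(3)}=P_H(B\odot A)C^T+N_H .$$

Here $\odot$ is the Khatri–Rao product, and the columns of $Y_H^{(3)}$ are the vectorized HSI bands. The super-resolution factor is $d=n/m\ge1$. In [2], $P_H=P_2\otimes P_1$ with $P_1,P_2\in\mathbb R^{m\times n}$. The noise entries are independent centered Gaussians with known variances $s_M^2$ and $s_H^2$. We put

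$$\mathrm{snr}_M=\frac{F}{n^2s_M^2},\qquad \mathrm{snr}_H=\frac{F}{n^2s_H^2},\qquad \mathcal R=\frac{\mathbb E\|\hat{\underline Y}_S-\underline Y_S\|_{\rm F}^2}{FK_H}.$$

When each band has energy of order $F$, these are per-pixel SNRs and a normalized mean squared error.

Let $r=K_M-1$ and fix $\kappa\ge1$. We use two assumptions.

**(A1)** The matrices $A,B$ have full column rank, with singular values in $[1/\kappa,\kappa]$. The entries of $C$ are at most $\kappa$ in magnitude. Moreover, $P_Mc_f=(1,x_f)$ with $x_f\in\mathbb R^r$ and $\|x_f\|\le\kappa$.

We call $x_f$ the *chromaticity* of term $f$. The form $(1,x_f)$ is available whenever a known combination of the MSI bands, such as total brightness, responds to every $c_f$. One rotates the bands to make this combination the first, and absorbs its response into $b_f$.

**(A2)** Every ball of radius $t$ contains at most $\kappa(Ft^3+\log F)$ of the chromaticities.

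An index $f$ is *$\delta$-isolated* if $\|x_f-x_g\|\ge\delta$ for all $g\ne f$. Let $\nu$ be the fraction of indices that are not $F^{-0.4}$-isolated.

Suppose that $K_M\ge4$ and the $x_f$ are i.i.d. with a bounded density. A cube of side $t$ then has probability $O(t^3)$. Chernoff's inequality and a union bound over dyadic cubes of side at least $1/F$ give (A2) with probability $1-O(F^{-5})$, after enlarging $\kappa$. Also $\mathbb E\nu=O(F^{-1/5})$. For $K_M\le3$, a covering argument shows that (A2) cannot hold for large $F$.

### B. Challenges

Replacing $(a_f,b_g)$ by $(a_f+ta_g,\ b_g-tb_f)$ changes the MSI by an amount of order $|t|\,\|x_f-x_g\|$. The SRI changes by order $|t|\,\|c_f-c_g\|$. This suggests that noise is amplified by the average of $\|x_f-x_g\|^{-2}$. The function $\|x\|^{-2}$ is locally integrable in $\mathbb R^r$ exactly when $r\ge3$.

This heuristic is far from a proof. At fixed SNR and $F\asymp n$, the noise in a slab has spectral norm of constant order, while the gaps between chromaticities tend to zero. Ordinary perturbation theory therefore does not apply. A lower bound must also account for the HSI, which helps to distinguish terms of similar chromaticity.

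## III. Preliminaries

We write $\|\cdot\|$ for the spectral norm and $[X,Y]=XY-YX$. The norm of a tuple of matrices is the largest norm of a member. The symbol $\|\cdot\|_*$ stands for either the spectral or the Frobenius norm. The constants $L,L_0,\gamma,F_0,\ldots$, and those implied by $\lesssim$, depend only on $\kappa$ and $K_M$. Running times are for fixed $K_M$, with singular value decompositions and matrix exponentials treated as exact.

We use the following standard results.

**Fact 1** [21] *If $g$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}g\le\ell^2$ and $\mathbb P(|g-\mathbb Eg|>t\ell)\le2e^{-t^2/2}$. For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.*

**Fact 2** [22] *Let $Q_i$ be independent positive semidefinite matrices of order at most $F$, with $\|Q_i\|\le\rho$ and $\sum_i\mathbb EQ_i\succeq\mu I$. Then $\sum_iQ_i\succeq\mu I/2$ with probability at least $1-Fe^{-\mu/(8\rho)}$.*

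## IV. Denoising as Heat Flow

Let $D_0=I$ and $D_l=\operatorname{Diag}(x_1(l),\ldots,x_F(l))$ for $1\le l\le r$. The noiseless MSI slabs are $AD_lB^T$. After compressing them to size $F\times F$ and dividing by slab $0$, we obtain $r$ commuting matrices. Noise destroys commutativity, and we restore it by iterating

$$X_l\leftarrow X_l-h\,G_l(X),\qquad G_l(X)=\sum_{k=1}^r[X_k,[X_k,X_l]],\qquad h=\frac1{8\kappa^2}.\tag{1}$$

No transposes or conjugates occur in (1). The iteration is therefore holomorphic and commutes with every change of basis.

---

**Algorithm 1:** CPD by commutator flow

**Input:** an $n\times n\times K_M$ tensor $\underline M$, its noise level $s$, and $F,\kappa$. Set $t_*=\lceil F^{0.95}\rceil$ and $T_*=\lceil F^{0.9}\rceil$.

1. Draw independent standard Gaussian tensors $\underline W',\underline W''$. Set $\underline M'=\underline M+s\underline W'$ and $\underline M''=\underline M-s\underline W'+\mathrm i\sqrt2s\,\underline W''$.
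2. Let $U,V$ hold the $F$ leading left and right singular vectors of $M_0'$. Set $\bar M_l=U^TM_l''V$ for $0\le l\le r$, and $X_l=\bar M_l\bar M_0^{-1}$ for $1\le l\le r$.
3. Apply (1) $t_*$ times.
4. Accept a point $x\in F^{-1/2}\mathbb Z^r$ with $\|x\|\le2\kappa$ if the $rF\times F$ stack of the matrices $X_l-x(l)I$ has smallest singular value at most $F^{-0.47}$ and second smallest at least $F^{-0.41}$. Greedily keep a maximal set of accepted points with mutual distances above $F^{-0.44}$.
5. For each kept $x$, compute $\Pi=\exp(-T_*\sum_l(X_l-x(l)I)^2)$. Let $\hat\Pi$ be the best rank-one approximation of $\Pi/\operatorname{tr}\Pi$. Output $\hat T=U\hat\Pi\bar M_0V^T$ and $\hat x=x$.

If a division is undefined, output nothing.

---

To analyze (1), write $X_l=SZ_lS^{-1}$ with $Z_l=D_l+E_l$. Define

$$\partial_kY=[D_k,Y],\qquad \Delta=\sum_k\partial_k^2,\qquad \mathsf H=\mathrm{Id}-h\Delta,\qquad \Gamma=-\sum_k\partial_kE_k .$$

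The operator $\mathsf H$ multiplies entry $(f,g)$ by $1-h\|x_f-x_g\|^2\in[1/2,1]$. Since $[Z_k,Z_l]=\partial_kE_l-\partial_lE_k+[E_k,E_l]$, the Leibniz rule gives

$$G_l(Z)=\Delta E_l+[Z_l,\Gamma]+\sum_k\big[E_k,\ 2\partial_kE_l-\partial_lE_k+[E_k,E_l]\big].$$

At each iteration we replace $S$ by $S(I+h\Gamma)$, in the analysis only. This cancels the term $[Z_l,\Gamma]$. The new error tuple is exactly

$$\Phi(E)=\mathsf HE+Q(E),\tag{2}$$

where

$$Q(E)_l=-h\sum_k\big[E_k,\ 2\partial_kE_l-\partial_lE_k+[E_k,E_l]\big]-h^2(I+h\Gamma)^{-1}\big(\Gamma[Z_l,\Gamma]+[G_l(Z),\Gamma]\big).\tag{3}$$

Equation (2) is a discrete nonlinear heat equation. After $T$ steps, its linear part retains only pairs of chromaticities within distance about $T^{-1/2}$. Under (A2), this shrinks a centered random error by a factor of about $T^{-3/4}$. The nonlinear part is controlled once the error decays faster than $T^{-1/2}$, so four bands leave a margin. The imaginary noise keeps the error centered despite the nonlinearity.

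**Theorem 1** *Assume (A1) and (A2). There are $\gamma>0$ and $F_0$ such that the following holds if $\sigma:=s_M\sqrt n\le\gamma$ and $F\ge F_0$. With probability at least $1-F^{-6}$, Algorithm 1 applied to $\underline Y_M$ returns pairs $(\hat T_f,\hat x_f)$, indexed by a set $\mathcal J\subset\{1,\ldots,F\}$, such that:*

1. *$\mathcal J$ contains all $F^{-0.4}$-isolated indices, and all its members are $F^{-0.42}$-isolated;*
2. *$\|\hat x_f-x_f\|\le F^{-0.46}$ for $f\in\mathcal J$;*
3. *$\hat T_f=\hat a_f\hat b_f^T$ for complex vectors satisfying $\|\hat A-A_{\mathcal J}\|+\|\hat B-B_{\mathcal J}\|\lesssim\sigma+F^{-5}$.*

The proof is in Appendix A.

## V. Stable Super-Resolution

### A. When $P_H$ and $P_M$ are known

Run Algorithm 1 on the MSI. For each band, regress the HSI slab on the vectors $P_H\operatorname{vec}\hat T_f$ by least squares, obtaining coefficients $z_f$. Estimate the SRI slab by the real part of $\sum_fz_f\hat T_f$, projected onto the Frobenius ball of radius $\kappa^3\sqrt F$.

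### B. When $P_H$ is unknown

Suppose that $P_H=P_2\otimes P_1$ and $\|P_M\|\le1$. Apply $P_M$ to every pixel of $d\,\underline Y_H$. Make the noise white by adding independent Gaussian noise of covariance $d^2s_H^2(I-P_MP_M^T)$ to each pixel. Run Algorithm 1 on this tensor, and regress each band of $d\,\underline Y_H$ on the rank-one matrices returned.

Next, run Algorithm 1 on the MSI. Pair outputs of the two runs whose estimated chromaticities are within $F^{-0.44}$. Combine the paired HSI coefficients with the MSI rank-one matrices. Take the real part and project as before.

### C. Stability Analysis

**Theorem 2** *Assume (A1), (A2), and one of the following conditions.*

*(a) $\|P_H\|\le\kappa$ and $\|P_H(B\odot A)z\|\ge\|z\|/\kappa$ for all $z$. The operator $P_H$ need not be separable.*

*(b) $P_H=P_2\otimes P_1$, the singular values of $P_1,P_2$ lie in $[1/\kappa,\kappa]$, and $m^2\ge LF\log^2F$ for a sufficiently large $L$. The spatial factors are randomly oriented: $A=O_1A^\circ$ and $B=O_2B^\circ$, with $A^\circ,B^\circ$ fixed and $O_1,O_2$ independent Haar orthogonal matrices.*

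*Then the estimator of Section V-A satisfies*

$$\mathcal R\lesssim\frac{F}{n\,\mathrm{snr}_M}+\frac{F}{m^2\,\mathrm{snr}_H}+\nu+F^{-5}.$$

The size condition in (b) matches the condition $F\le m^2$ of [2] up to logarithms. The implied constant does not depend on $d$.

**Theorem 3** *Assume (A1), (A2), and the setting of Section V-B. Suppose that $\sqrt d\,P_1A$ and $\sqrt d\,P_2B$ have full column rank, with singular values in $[1/\kappa,\kappa]$. Then the blind estimator satisfies*

$$\mathcal R\lesssim\frac{F}{n\,\mathrm{snr}_M}+\frac{F}{m\,\mathrm{snr}_H}+\nu+F^{-5}.$$

Both theorems are proved in Appendix B.

For the converse, consider the following *random scene*. The matrices $A,B$ are independent and uniformly distributed among matrices with orthonormal columns. Independently, the $c_f$ are i.i.d. copies of a vector $c$ that satisfies the spectral conditions of (A1), with chromaticity $x$. Put

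$$\mathcal V=\frac1{K_H}\,\mathbb E\big\|c-\mathbb E[c\mid x]\big\|^2 .$$

This is the spectral variance that chromaticity leaves unexplained. It equals the risk of an oracle that knows $A$, $B$, the $x_f$, and the law of $c$, but never sees the HSI.

**Theorem 4** *Consider the random scene with $P_H=P_2\otimes P_1$. If $P_1,P_2$ are fixed and known, let $q=m$. If they are unknown, drawn independently and uniformly among matrices with orthonormal rows, let $q=1$. Assume $F\ge100q$. Set $\Lambda=\log(F/q)$ if $K_M\le3$, and $\Lambda=1$ otherwise. Then every estimator satisfies*

$$\mathcal R\ \ge\ \frac{\mathcal V_-^2}{\mathcal V_-+L\,(n/F)^2\,\mathrm{snr}_M/\Lambda},\qquad \mathcal V_-=\max\big\{\mathcal V-L\sqrt{q/F},\,0\big\}.$$

*This holds even if the HSI is noiseless and $C$ is given to the estimator.*

The proof is in Appendix C. Together, the theorems give the main result.

**Corollary 1** *Fix a law of $c$ with $\mathcal V>0$ whose chromaticity has a bounded density. Fix $\mathrm{snr}_M=\mathrm{snr}_H=\mathrm{snr}\in(0,\infty)$, and let $n\to\infty$ with $F/n\to\alpha\in(0,1]$. Consider the random scene in either of two settings:*

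- *$P_1,P_2$ are known with orthonormal rows, $d\to\infty$, and $d\le\sqrt n/\log^2n$;*
- *$P_1,P_2$ are unknown as in Theorem 4, $d$ is fixed, $\alpha<1/d$, and $\|P_M\|\le1$.*

*Let $\mathcal R^\star$ be the least risk of any estimator.*

1. *If $K_M\le3$, then $\liminf\mathcal R^\star\ge\mathcal V$, whatever the value of $\mathrm{snr}$.*
2. *If $K_M\ge4$, then $\liminf\mathcal R^\star$ and $\limsup\mathcal R^\star$ are both of order $\min\{1,1/\mathrm{snr}\}$, with constants independent of $\mathrm{snr}$. This order is attained in polynomial time.*

*Proof:* In both settings $F/q\to\infty$, so Theorem 4 gives the lower bounds. If $K_M\ge4$, then (A2) holds with probability tending to one and $\mathbb E\nu\to0$. Theorem 2(b) covers the first setting. In the second, $P_1A$ and $P_2B$ are distributed as $m\times F$ corners of Haar matrices, and $F/m\to\alpha d<1$. Representing such a corner by orthonormalizing a Gaussian matrix, Fact 1 bounds its singular values away from zero with probability tending to one. Thus Theorem 3 applies. The exceptional events contribute $o(1)$, because the estimators have bounded loss. ∎

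For $K_M=2$ or $3$, these scenes are identifiable without noise by the argument of [2]. Indeed, full column rank of the spatial factors and distinct chromaticities make the CPD unique. Identifiability therefore begins at two bands, whereas stability at fixed SNR begins at four.

## VI. Conclusion

In the coupled CPD model, four MSI bands allow polynomial-time recovery at the optimal order 1/SNR, uniformly in the image size. Three bands admit no such guarantee.

The necessity statement concerns guarantees over the model class, and does not say that every three-band scene is unstable. Our three-band lower bound requires the SNR to grow only logarithmically, so its effect may be mild at moderate sizes. The upper bounds require $F\le n$. For $K_M=4$ this includes every rank allowed by Theorem 3 of [2], but for larger $K_M$ that theorem can allow higher ranks. We have not optimized the constants or tested the algorithm numerically.

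## Appendix A: Proof of Theorem 1

Throughout, $F$ is sufficiently large and $\sigma$ is sufficiently small. We write $\partial E$ for the tuple of all $\partial_kE_l$.

**Lemma 1** *For all $p\ge0$, we have $\|\mathsf H^pE\|_{\rm F}\le\|E\|_{\rm F}$ and*

$$\|\mathsf H^pE\|_*+\sqrt{p+1}\,\|\partial\mathsf H^pE\|_*\le L_H\|E\|_*.$$

*Proof:* The first claim holds entrywise. For the second, suppose that $\psi(v)=\int\hat\psi(\omega)e^{\mathrm i\omega\cdot v}d\omega$. Multiplication of entry $(f,g)$ by $e^{\mathrm it\omega\cdot(x_f-x_g)}$ is a unitary conjugation. Hence, for every real $t$, multiplication by $\psi(t(x_f-x_g))$ has norm at most $\|\hat\psi\|_{L^1}$.

Take $\psi_p(v)=(1-\|v\|^2/p)_+^p$ and $t=\sqrt{hp}$. Then $\psi_p$ represents $\mathsf H^p$, and $v(k)\psi_p(v)$ represents $\sqrt{hp}\,\partial_k\mathsf H^p$. For $p\ge2r+2$, the derivatives of both functions up to order $r$ are $O((1+\|v\|)^{r+1}e^{-\|v\|^2/2})$, uniformly in $p$. Plancherel's theorem and Cauchy–Schwarz therefore bound their Fourier transforms in $L^1$. For smaller $p$, use $\|\partial_kY\|_*\le2\kappa\|Y\|_*$. ∎

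**Lemma 2** *There are $\gamma_0>0$ and $L_0$ with the following property. Suppose that $T\ge1$, $\|E\|,\|E'\|\le\epsilon$, and $\epsilon\sqrt T\le\gamma_0$. Then, for $p\le T$, the iterate $\Phi^p$ is defined and holomorphic near $E$, and*

$$\|\Phi^pE\|+\sqrt{p+1}\,\|\partial\Phi^pE\|\le L_0\epsilon,\tag{4}$$

$$\|\Phi^TE-\Phi^TE'-\mathsf H^T(E-E')\|_*\le L_0\epsilon\sqrt T\,\|E-E'\|_*.\tag{5}$$

*Proof:* Expand (3) into products of bounded linear functions of $E$, possibly preceded by $(I+h\Gamma)^{-1}$. Each product is either cubic, or has degree at least two and contains a factor from $\partial E$. Suppose that $\|Y\|,\|Y'\|\le a$ with $a$ small, and $\|\partial Y\|,\|\partial Y'\|\le b$. Changing one factor at a time gives

$$\|Q(Y)-Q(Y')\|_*\lesssim a\|\partial(Y-Y')\|_*+(b+a^2)\|Y-Y'\|_*.\tag{6}$$

Put $e_i=\Phi^iE-\Phi^iE'$ and $\mu_p=\max_{i\le p}(\|e_i\|_*+\sqrt{i+1}\|\partial e_i\|_*)$. Suppose inductively that both trajectories satisfy (4), with constant $2L_H$, before time $p$. Since $\epsilon\le T^{-1/2}$, (6) gives

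$$\|Q(\Phi^iE)-Q(\Phi^iE')\|_*\lesssim\epsilon\,(i+1)^{-1/2}\mu_{p-1}\qquad(i<p).$$

By (2),

$$y_p:=e_p-\mathsf H^pe_0=\sum_{i<p}\mathsf H^{p-1-i}\big(Q(\Phi^iE)-Q(\Phi^iE')\big).$$

Apply Lemma 1, together with $\sum_{i<p}(i+1)^{-1/2}\le2\sqrt T$ and $\sum_{i<p}((i+1)(p-i))^{-1/2}\le\pi$. This yields

$$\|y_p\|_*+\sqrt{p+1}\,\|\partial y_p\|_*\le L\epsilon\sqrt T\,\mu_{p-1}.$$

If $L\gamma_0\le1/2$, induction gives $\mu_p\le2L_H\|e_0\|_*$. Comparing each trajectory with the zero trajectory proves (4) at time $p$ and closes the induction. The bound on $y_T$ is (5). Along the trajectory, $I+h\Gamma$ is invertible, so the iterates are holomorphic. ∎

A *standard complex Gaussian* vector has independent $N(0,1)$ real and imaginary coordinates. A set $\Omega$ is *balanced* if $z\Omega\subset\Omega$ for all complex $|z|\le1$.

**Lemma 3** *Let $W$ be standard complex Gaussian. Let $\Omega$ be a compact balanced subset of the Euclidean ball of radius $F^2$, with $\mathbb P(W\in\Omega)\ge1/2$. Let $E(W)$ be a tuple that is holomorphic near $\Omega$, vanishes at $0$, and is $\ell$-Lipschitz on $\Omega$ in Frobenius norm. Under (A2), for each $T\ge1$, with probability at least $1-F^{-7}$ either $W\notin\Omega$ or*

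$$\sup_{|z|\le1}\|\mathsf H^TE(zW)\|\lesssim\ell\sqrt{FT^{-3/2}+\log F}.$$

*Proof:* Fix $l$ and a matrix $Y$ with $\|Y\|_{\rm F}\le1$, and put $g(W)=\operatorname{Re}\operatorname{tr}(Y^*E_l(W))$. Both $\Omega$ and the law of $W$ are invariant under multiplication by $e^{\mathrm i\phi}$. Averaging over $\phi$, the mean value property gives $\mathbb E[g\mathbf 1_\Omega]=0$.

Extend $g$ from $\Omega$ to an $\ell$-Lipschitz function $\tilde g$ on the whole space. By Fact 1,

$$|\mathbb E\tilde g|\,\mathbb P(\Omega)=\big|\mathbb E[(\tilde g-\mathbb E\tilde g)\mathbf 1_\Omega]\big|\le\ell .$$

Consequently,

$$\mathbb P\big(W\in\Omega,\ |g|>(2+t)\ell\big)\le2e^{-t^2/2}.\tag{7}$$

Partition $\mathbb R^r$ into cubes of side $T^{-1/2}$, indexed by $\mathbb Z^r$. By (A2), each contains at most $w=L(FT^{-3/2}+\log F)$ chromaticities, where we take $L\ge20$. On the block belonging to cubes $a$ and $b$, the multiplier of $\mathsf H^T$ is at most

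$$\rho_{ab}=\exp\big(-h(\|a-b\|-\sqrt r)_+^2\big).$$

For unit vectors $u,v$ supported on these two cubes, $\rho_{ab}^{-1}\operatorname{Re}u^*(\mathsf H^TE_l)v$ is a functional of the form $g$. Apply (7) with $t=5\sqrt w$ on $1/4$-nets of the two unit spheres, each of size at most $9^{2w}$. Outside an event of probability $2e^{-3w}$, the block has norm $O(\rho_{ab}\ell\sqrt w)$ whenever $W\in\Omega$.

There are at most $rF^2$ nonempty blocks, and $\sum_b\rho_{ab}\lesssim1$. The block Schur test thus gives $\|\mathsf H^TE(W)\|\lesssim\ell\sqrt w$ on $\Omega$, outside an event of probability $F^{-10}$.

Apply this to $zW$ for $\lceil2\pi F^2\rceil$ equally spaced points $z$ of the unit circle. Lipschitz continuity extends the bound to the whole circle at an additional cost of $\ell$. The maximum principle extends it to the disc. ∎

We now follow Algorithm 1, writing $s=s_M$.

*Step 1: Compression.* The noises in $\underline M'$ and $\underline M''$ are independent. By Fact 1, except with exponentially small probability, the noise in $M_0'$ has norm $O(\sigma)$. Weyl's inequality then gives $\|(I-UU^T)AB^T\|\lesssim\sigma$, and similarly on the right. By (A1),

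$$\|(I-UU^T)A\|+\|(I-VV^T)B\|\lesssim\sigma.\tag{8}$$

Condition on such an $\underline M'$. The square matrices $A_0=U^TA$ and $B_0=V^TB$ have singular values in $[1/(2\kappa),\kappa]$, and

$$\bar M_l=A_0(D_l+\tilde W_l)B_0^T,\qquad \tilde W_l=\sqrt2s\,A_0^{-1}W_lB_0^{-T},$$

where $W=(W_0,\ldots,W_r)$ is standard complex Gaussian. In the initial basis $S=A_0$, the error is

$$E_l^{(0)}(W)=(\tilde W_l-D_l\tilde W_0)(I+\tilde W_0)^{-1}.$$

Let $\Omega_0=\{\max_l\|W_l\|\le6\sqrt F\}$, which has probability at least $1-F^{-7}$. On this set, $E^{(0)}$ is holomorphic, has norm $O(\sigma)$, and has Frobenius Lipschitz constant $\ell_0\lesssim s$. It vanishes at $W=0$.

*Step 2: Decay of the error.* Let $J=\lceil\frac23\log_2F\rceil$ and $\epsilon_j=L_1\sigma2^{-0.72j}$. We take $L_1$ large, so that in particular $\|E^{(0)}\|\le\epsilon_0$ on $\Omega_0$. For $1\le j\le J$, define

$$E^{(j)}=\Phi^{2^j}E^{(j-1)},\qquad \Omega_j=\big\{W\in\Omega_{j-1}:\ \|E^{(j)}(zW)\|\le\epsilon_j\text{ for all }|z|\le1\big\}.$$

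These sets are compact and balanced. Since

$$\sum_j\epsilon_{j-1}2^{j/2}\lesssim L_1\sigma,\tag{9}$$

Lemma 2 applies at every stage when $L_1\sigma$ is small. Thus $E^{(j)}$ is holomorphic near $\Omega_{j-1}$ and vanishes at $0$. By (5) and the Frobenius contractivity of $\mathsf H$, its Lipschitz constant on that set is at most

$$\ell_0\prod_{i\le j}\big(1+L_0\epsilon_{i-1}2^{i/2}\big)\le2\ell_0.$$

Suppose inductively that $\mathbb P(\Omega_{j-1})\ge1-jF^{-7}$. For $j\le J$ we have $F2^{-3j/2}+\log F\lesssim F2^{-1.44j}$. Apply Lemma 3 to $E^{(j-1)}$, and apply (5) with $E'=0$. Outside an event of probability $F^{-7}$, we obtain on $\Omega_{j-1}$

$$\sup_{|z|\le1}\|E^{(j)}(zW)\|\le L_2\sigma2^{-0.72j}+L_0\epsilon_{j-1}^22^{j/2},$$

where $L_2$ does not depend on $L_1$. Choose $L_1\ge2L_2$, and then choose $\gamma$ small. The right side is then at most $\epsilon_j$, which closes the induction.

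From now on assume $W\in\Omega_J$. The total probability excluded is at most $F^{-6}$.

These stages use at most $4F^{2/3}\le t_*/2$ iterations and end with $\epsilon_J\lesssim\sigma F^{-0.48}$. Since $\epsilon_J\sqrt{t_*}\lesssim\sigma$, one more application of (4) shows that

$$\|E\|\le\bar\epsilon:=L_0\epsilon_J\lesssim F^{-0.48}$$

at all remaining iterations. By (4) and (9), the sum of $\|\Gamma\|$ over the whole run is $O(\sigma)$. The final basis is therefore

$$S=A_0R,\qquad\|R-I\|\lesssim\sigma.\tag{10}$$

*Step 3: Decoupling the isolated terms.* Partition the indices into one singleton for each $F^{-0.42}$-isolated index and one block containing all the others. Let $\mathsf B$ be the projection onto matrices that are block diagonal for this partition. It is a contraction in spectral norm, and $\Phi$ preserves block diagonal tuples.

The tuple $E-\mathsf BE$ is supported on pairs with $\|x_f-x_g\|\ge F^{-0.42}$. Passing through the Frobenius norm gives

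$$\|\mathsf H^{T_*}(E-\mathsf BE)\|\le\sqrt F\,e^{-hF^{0.06}}\|E-\mathsf BE\|.$$

If $\|E\|\le\bar\epsilon$, then (5) with $E'=\mathsf BE$ yields

$$\|(\mathrm{Id}-\mathsf B)\Phi^{T_*}E\|\le2\big(\sqrt Fe^{-hF^{0.06}}+L_0\bar\epsilon\sqrt{T_*}\big)\|E-\mathsf BE\|\le\tfrac12\|E-\mathsf BE\|.$$

Apply this to the last $\lfloor t_*/(2T_*)\rfloor$ windows of length $T_*$. The final error satisfies

$$\|E-\mathsf BE\|\le e^{-F^{0.04}}.\tag{11}$$

*Step 4: Extraction.* The stack of the matrices $D_l-x(l)I$ has singular values $\|x_f-x\|$, $1\le f\le F$. Adding $E$ changes them by $O(F^{-0.48})$. Conjugating by $S$ changes them by bounded factors.

Hence an accepted point is within $F^{-0.46}$ of one chromaticity and at least $2F^{-0.42}$ from all the others. Conversely, a grid point nearest to an $F^{-0.4}$-isolated chromaticity is accepted. The greedy selection keeps exactly one point for each index that occurs. This proves claims 1 and 2.

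Fix a kept point $x$ with index $f$. Let $K=\sum_l(D_l-x(l)I+E_l)^2$, and define $K'$ in the same way using $\mathsf BE$. For a unit vector $u$, put $y^2=\sum_l\|(D_l-x(l)I)u\|^2$. Then

$$\operatorname{Re}u^*Ku\ge y^2-2\sqrt r\,\bar\epsilon y-r\bar\epsilon^2\ge y^2/2-3r\bar\epsilon^2,$$

and the same holds for $K'$. Thus $\|e^{-tK}\|,\|e^{-tK'}\|\le2$ for $0\le t\le T_*$. Duhamel's formula and (11) give $\|e^{-T_*K}-e^{-T_*K'}\|=O(F^{-20})$.

The matrix $K'$ decouples index $f$ from the others. Its $(f,f)$ entry is $O(F^{-0.92})$. On the complementary block, the real part of its numerical range is at least $F^{-0.84}$. Therefore

$$e^{-T_*K}=\theta\,\mathbf e_f\mathbf e_f^T+O(F^{-20}),\qquad\theta=1+o(1),$$

where $\mathbf e_f$ is the $f$th coordinate vector. It follows that $\hat\Pi=uv^T$ with $u=S\mathbf e_f+O(F^{-10})$ and $v=S^{-T}\mathbf e_f+O(F^{-10})$.

Up to errors $O(F^{-9})$ in spectral norm, $\hat A$ and $\hat B$ therefore consist of the columns in $\mathcal J$ of

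$$UA_0R\qquad\text{and}\qquad VB_0(I+\tilde W_0)^TR^{-T}.$$

Claim 3 follows from (8), (10), and $\|\tilde W_0\|\lesssim\sigma$. ∎

## Appendix B: Proofs of Theorems 2 and 3

Taking the real part and projecting cannot increase the error, and these operations make the normalized loss bounded. We may therefore discard events of probability $O(F^{-5})$. We may also assume that $F$ is large and $\sigma^2=F/(n\,\mathrm{snr}_M)$ is small, since otherwise the bounds are trivial.

Fix a band. Let $\xi\in\mathbb R^F$ be its row of $C$, and let $Y=A\operatorname{Diag}(\xi)B^T$. Put $\beta=\sigma^2+\nu+F^{-5}$. Let $\mathcal J'\subset\mathcal J$ contain all $F^{-0.4}$-isolated indices. On the event of Theorem 1, every coefficient vector $z$ satisfies

$$\Big\|Y-\sum_{f\in\mathcal J'}z_f\hat T_f\Big\|_{\rm F}^2\lesssim F\beta+\|z-\xi_{\mathcal J'}\|^2.\tag{12}$$

Set $\Psi=P_H(\hat B\odot\hat A)$ and $Z=Y-\sum_{f\in\mathcal J}\xi_f\hat T_f$, so that $\|Z\|_{\rm F}^2\lesssim F\beta$. If $\Psi$ is injective, the least squares coefficients satisfy

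$$z-\xi_{\mathcal J}=\Psi^\dagger(P_H\operatorname{vec}Z+\text{HSI noise}).\tag{13}$$

The HSI noise is independent of $\Psi$.

*Theorem 2(a).* Theorem 1 and the inequality $\|X\odot X'\|\le\|X\|\|X'\|$ give $\sigma_{\min}(\Psi)\gtrsim1$. The expected squared norm of (13) is then $O(F\beta+Fs_H^2)$. Since $s_H^2\le F/(m^2\mathrm{snr}_H)$, (12) proves the claim.

*Theorem 2(b).* Algorithm 1 is equivariant under orthogonal transformations of the two spatial modes, provided that its auxiliary noises are transformed too. We may thus fix $A=A^\circ$ and $B=B^\circ$ and replace $P_i$ by $P_iO_i$, with $O_i$ independent of the MSI stage. Condition on a successful outcome of that stage. Then

$$\mathbb E\|P_H\operatorname{vec}Z\|^2\lesssim d^{-2}\|Z\|_{\rm F}^2.$$

It suffices to prove $\sigma_{\min}(\Psi)\gtrsim1/d$ with probability $1-O(F^{-5})$. On this event, (13) has expected squared norm $O(F\beta+Fd^2s_H^2)$, and $d^2s_H^2=F/(m^2\mathrm{snr}_H)$.

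Realize the row space of $P_iO_i$ as that of a standard Gaussian $m\times n$ matrix $G_i$. On the event $\|G_i\|\le3\sqrt n$, we have $\|P_iO_iy\|\gtrsim\|G_iy\|/\sqrt n$ for all $y$. Write $\tilde B=G_2\hat B$. It remains to show that

$$\|G_1\hat A\operatorname{Diag}(z)\tilde B^T\|_{\rm F}^2\gtrsim m^2\|z\|^2\quad\text{for all }z.\tag{14}$$

By Fact 1, with the required probability, $\|\tilde B\|^2\lesssim F+m$ and every column of $\tilde B$ has squared norm $\gtrsim m$. Condition on such a $\tilde B$.

The left side of (14) is $\sum_{i=1}^mz^*Q_iz$, where

$$Q_i=\operatorname{Diag}(\hat A^Tg_i)^*\,\tilde B^*\tilde B\,\operatorname{Diag}(\hat A^Tg_i)$$

and the $g_i^T$ are the rows of $G_1$. We have

$$\mathbb E\,z^*Q_iz=\|\hat A\operatorname{Diag}(z)\tilde B^T\|_{\rm F}^2\gtrsim m\|z\|^2.$$

Replace $Q_i$ by zero when $\|\hat A^Tg_i\|_\infty^2>L'\log F$. For a large constant $L'$, Gaussian tail bounds show that this changes $\mathbb EQ_i$ by $O((F+m)F^{-5})$. Fact 2 now applies with $\mu\gtrsim m^2$ and $\rho\lesssim(F+m)\log F$. Since $m^2\ge LF\log^2F$, it gives (14) with failure probability at most $F^{-5}$.

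*Theorem 3.* The tensor formed from the HSI satisfies the hypotheses of Theorem 1. Its spatial factors are $\sqrt dP_1A$ and $\sqrt dP_2B$, its chromaticities are the $x_f$, and its noise parameter is given by

$$\sigma_H^2=md^2s_H^2=\frac{F}{m\,\mathrm{snr}_H}.$$

We may assume that this is small. By claims 1 and 2 of Theorem 1, the pairing is correct and includes all $F^{-0.4}$-isolated indices.

By claim 3, the design matrix of the HSI regression has singular values bounded above and below. Let $N$ be the noise in the given band of $d\,\underline Y_H$. Its inner product with each rank-one regressor is $O(\|N\|)$. Applying (12) to the HSI, the squared coefficient error is at most a constant times

$$F(\sigma_H^2+\nu+F^{-5})+F\|N\|^2.$$

Fact 1 gives $\mathbb E\|N\|^2\lesssim\sigma_H^2$. Now apply (12) to the MSI, with $\mathcal J'$ the set of paired indices. ∎

## Appendix C: Proof of Theorem 4

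Condition on $C$ and fix a band. Let $\xi$ be its row of $C$, and put $\Xi=\operatorname{Diag}(\xi)$. Let $\hat Y$ estimate $A\Xi B^T$. By projecting onto a ball, we may assume that $\hat Y$ is bounded. Put $M=A^T\hat YB$. The squared error in this band is at least $\|M-\Xi\|_{\rm F}^2$.

*Step 1: Rotations invisible to the HSI.* In the known case, let $(A_0,B_0)$ have the law of $(A,B)$. Let $\mathcal S\subset\mathbb R^F$ be the span of the rows of $P_1A_0$ and $P_2B_0$. Draw $O$ from Haar measure on the group of orthogonal matrices that fix $\mathcal S$ pointwise.

We may take $(A,B)=(A_0O,B_0O)$. Indeed, this randomization preserves the orbits of simultaneous right multiplication by orthogonal matrices and commutes with that action. It therefore preserves an invariant law. Given $(A_0,B_0)$, the HSI is independent of $O$.

In the unknown case, $(P_1A,P_2B)$ is independent of $(A,B)$. We take $\mathcal S=\{0\}$ and represent $(A,B)$ in the same way, with $O$ independent of the HSI.

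In both cases $\dim\mathcal S\le2q$. Condition also on $A_0$, $B_0$, and the HSI. Only $O$ and the MSI noise remain random.

*Step 2: Localized vectors.* If $K_M\le3$, regard the $x_f$ as points of $[-\kappa,\kappa]^2$. Order them along Hilbert's space-filling curve $\mathfrak h$, which satisfies $\|\mathfrak h(t)-\mathfrak h(t')\|^2\lesssim|t-t'|$. Break ties by index. If $K_M\ge4$, use the index order.

Put $J=\lfloor\frac12\log_2(F/q)\rfloor$ and $w=\lfloor F/2^J\rfloor\ge5q$. Form $2^J$ consecutive groups of $w$ indices, leaving out fewer than $2^J$ indices.

For each group, choose a subspace of dimension $w-2q$ whose vectors are supported on the group and orthogonal to $\mathcal S$. Choose an orthonormal basis that diagonalizes the compression of $\Xi$ to this subspace. For a basis vector $u$, let $\eta_u$ be $u^T\Xi u$ minus the average of these values over the group's basis. Then $|\eta_u|\le2\kappa$, and the $\eta_u$ sum to zero in each group.

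Compressing a matrix of norm at most $2\kappa$ to codimension $2q$ lowers its squared Frobenius norm by at most $16q\kappa^2$. Within each group, therefore,

$$\sum_u\eta_u^2\ge\sum_f(\xi_f-\bar\xi)^2-16q\kappa^2,\tag{15}$$

where $\bar\xi$ is the group average.

*Step 3: An information inequality.* For distinct basis vectors $u,v$, from any groups, put

$$K_{uv}=uv^T-vu^T,\qquad N_{uv}=uv^T+vu^T.$$

Then $[K_{uv},N_{uv}]=2(uu^T-vv^T)$. The map $O\mapsto Oe^{tK_{uv}}$ preserves the law of $O$.

Let $\zeta_{uv}$ be the derivative at $t=0$ of the MSI log-likelihood along this map. It is centered, and

$$\mathbb E\zeta_{uv}^2=s_M^{-2}\sum_l\|[K_{uv},D_l]\|_{\rm F}^2\le2s_M^{-2}\delta_{uv}^2,\tag{16}$$

where $\delta_{uv}$ is the diameter of the set of chromaticities in the groups of $u$ and $v$.

Write $\mathbb E\langle M,N_{uv}\rangle$ as an integral over $O$ and the data. Replace $O$ by $Oe^{tK_{uv}}$ and differentiate at $t=0$. Haar invariance and $\mathbb E\zeta_{uv}=0$ give

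$$2\,\mathbb E(u^TMu-v^TMv)=-\mathbb E\big[\langle M-\Xi,N_{uv}\rangle\,\zeta_{uv}\big].\tag{17}$$

Let $\omega_{uv}=-\omega_{vu}$ be any weights with $\sum_v\omega_{uv}=\eta_u$. Put $\Theta=\sum_u\eta_uuu^T$, so that $\langle\Xi,\Theta\rangle=\|\eta\|^2$. Multiply (17) by $\omega_{uv}/2$ and sum over unordered pairs:

$$\|\eta\|^2=-\mathbb E\Big\langle M-\Xi,\ \Theta+\tfrac12\sum_{\{u,v\}}\omega_{uv}\zeta_{uv}N_{uv}\Big\rangle.$$

The matrices $\Theta$ and $N_{uv}$ are mutually orthogonal. Cauchy–Schwarz thus gives

$$\mathbb E\|M-\Xi\|_{\rm F}^2\ge\frac{\|\eta\|^4}{\|\eta\|^2+\mathcal E},\qquad \mathcal E=\tfrac12\sum_{\{u,v\}}\omega_{uv}^2\,\mathbb E\zeta_{uv}^2.\tag{18}$$

*Step 4: Choice of weights.* For $0\le j\le J$, merge the groups into consecutive clusters of $2^j$ groups. Each level-$j$ cluster contains $n_j=2^j(w-2q)$ basis vectors.

For any $K_M$, the weights $\omega_{uv}=(\eta_u-\eta_v)/n_J$ are admissible and give $\mathcal E\lesssim s_M^{-2}$.

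For $K_M\le3$, we average over all levels instead:

$$\omega_{uv}=\frac{\eta_u-\eta_v}{J+1}\sum_{j:\ u,v\text{ share a level-}j\text{ cluster}}\frac1{n_j}.$$

These weights are admissible because $\eta$ sums to zero in every cluster. If the smallest common cluster of $u,v$ has level $j$, then $|\omega_{uv}|\lesssim1/((J+1)n_j)$. That cluster contains at most $n_j^2$ pairs. By (16),

$$\mathcal E\lesssim\frac1{s_M^2(J+1)^2}\sum_{j=0}^J\ \sum_{\text{level-}j\text{ clusters}}(\text{diameter of its chromaticities})^2.$$

At each level, the clusters correspond to non-overlapping parameter intervals of Hilbert's curve. The inner sum is therefore $O(1)$. Since $J+1\gtrsim\log(F/q)$, we have $\mathcal E\le L/(s_M^2\Lambda)$ for every $K_M$.

*Step 5: Averaging.* Given all chromaticities, the groups are fixed and the $\xi_f$ are independent. The conditional expectation of $\sum_f(\xi_f-\bar\xi)^2$ over a group is thus at least $(1-1/w)\sum_f\operatorname{Var}(\xi_f\mid x_f)$. Sum (15) over the groups and use $q2^J\le\sqrt{qF}$. Averaged over all randomness and all bands, $\|\eta\|^2/F$ is at least $\mathcal V_-$.

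For $b>0$, the function $y\mapsto y^2/(y+b)$ is increasing and convex on $[0,\infty)$. Divide (18) by $F$ and apply Jensen's inequality with

$$b=\frac{L}{Fs_M^2\Lambda}=\frac{L\,(n/F)^2\,\mathrm{snr}_M}{\Lambda}.$$

This proves the theorem. ∎
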